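# STRONG CONVERGENCE OF THE PARALLEL VISCOSITY METHOD FOR MIXED EQUILIBRIUM PROBLEMS AND STRICT PSEUDO-CONTRACTIONS WITH A NONCONVEX OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel viscosity scheme of Jitpeera, Inchan and Kumam in a Hilbert space without the restriction $\gamma<\bar\gamma/\alpha$, which makes the outer operator $A-\gamma f$ strongly monotone. We assume that a common solution exists and that the viscosity weights are nonsummable and small relative to the other parameters. The outer operator is assumed continuous, coercive, of linear growth, and strongly monotone up to a term of finite rank. The iterates are then relatively compact in norm. If the outer operator is the gradient of a possibly nonconvex objective, the whole sequence converges strongly to a critical point, provided the linear term of the objective avoids a meagre exceptional set. For semialgebraic data in finite dimension, viscosity weights of order $1/n$ and nondegenerate remaining parameters, no linear term has to be excluded. Examples show that the exceptional set can have codimension one, that $1/n$ cannot be replaced by $n^{-a}$ with $a<1$, and that the gradient assumption cannot be omitted.

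*AMS Mathematics Subject Classification:* 47H09, 47J25, 90C26.

*Key words and phrases:* strict pseudo-contraction, mixed equilibrium problem, parallel method, viscosity method, nonconvex minimization.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to H$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.\tag{1}$$
Given $F:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *mixed equilibrium problem* asks for $x\in C$ with
$$F(x,y)+\varphi(y)\ge\varphi(x),\qquad y\in C.\tag{2}$$
Its solution set is written $MEP(F,\varphi)$. For strict pseudo-contractions $T_1,\dots,T_N$, put
$$\Theta=MEP(F,\varphi)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i).$$

Viscosity methods select a point of $\Theta$ through the problem
$$\min_{x\in\Theta}\ \tfrac12\langle Ax,x\rangle-h(x)-\langle b,x\rangle,\tag{3}$$
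where $A$ is bounded, linear and self-adjoint, $\nabla h=\gamma f$ and $b\in H$. With $G=A-\gamma f$, the first order condition for (3) is
$$z\in\Theta,\qquad\langle Gz-b,p-z\rangle\ge0\quad\text{for all }p\in\Theta.\tag{4}$$
This inequality also makes sense when $G$ is not a gradient. We denote its solution set by $S_b$.

In 2006, Marino and Xu [15] solved (4) over the fixed point set of a nonexpansive mapping. They assumed that $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, that $f$ is an $\alpha$-contraction, and that $0<\gamma<\bar\gamma/\alpha$. Their method is closely related to that of Yamada [22]. Plubtieng and Punpaeng [19] added an equilibrium step, and Peng, Liou and Yao [17] introduced a parallel step for strict pseudo-contractions. In 2011, Jitpeera, Inchan and Kumam [10] combined these in the scheme
$$\begin{aligned}
&F(u_n,y)+\varphi(y)-\varphi(u_n)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad y\in C,\\
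&y_n=\gamma_nu_n+(1-\gamma_n)\textstyle\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\\
&x_{n+1}=\alpha_n(\gamma f(x_n)+b)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)y_n.
\end{aligned}\tag{5}$$
In [10] the vector $b$ is absorbed into $f$. Theorem 1 of [10] asserts strong convergence when $0<\gamma<\bar\gamma/\alpha$ and the parameters vary slowly.

The conditions on the parameters are now much better understood. Slow variation can be avoided by the methods of Maingé [14] and of Cegielski, Reich and Zalas [5]. Very recently, Sulaver [20] showed for a related scheme that $r_n$ may tend to zero if $\alpha_n/r_n^2\to0$. These convergence theorems keep the selection problem monotone.

Less is known without strong monotonicity. Ogura and Yamada [16] treated convex objectives in finite dimension. Iiduka [9] allowed a nonmonotone operator, under assumptions on the generated sequence. For nonconvex objectives in finite dimension, the differential equation method [12, 1, 2] gives convergence to the set of critical points. It applies there to gradient schemes with an exact projection, possibly combined with a consensus step, and requires a condition on the critical values.

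In this paper we analyse (5) when (3) is nonconvex and may have many critical points. We require $G$ to be continuous, coercive and of linear growth, and $G+\kappa P_E$ to be strongly monotone for some finite-dimensional subspace $E$. The setting of [10] is the case $E=\{0\}$.

Under a ratio condition on the parameters, Theorem 1 proves strong convergence of the whole sequence when $G$ is a gradient and $b$ lies outside a small set. It uses no error bound for $\Theta$ and no compactness of the $T_i$. For a large class of mappings $f$ it covers every $\gamma>0$ (Corollary 2). Theorem 2 removes the exceptional set when $\alpha_n$ has order $1/n$, the other parameters are nondegenerate, and two Łojasiewicz-type inequalities hold. We know of no earlier results of this kind for (5).

Several tools are borrowed. The Moreau envelope was used as a Lyapunov function by Davis and Drusvyatskiy [6]. The argument with critical values follows the pattern of [1]. Generic linear perturbations were studied for semialgebraic problems in [7], and Łojasiewicz inequalities were used with diminishing steps in [13]. The passage to infinite dimension rests on the compactness argument in Step 3 of the proof of Theorem 1.

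## 2. Preliminary

We write $P_K$ for the metric projection onto a closed convex set $K$, $N_K$ for its normal cone, and $\mathcal H^s$ for $s$-dimensional Hausdorff measure.

As in [10], we assume throughout that $\varphi$ is proper, convex and lower semicontinuous, and that $F$ satisfies:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $F(\cdot,y)$ is weakly upper semicontinuous;
- (A4) $F(x,\cdot)$ is convex;
- (A5) $F(x,\cdot)$ is lower semicontinuous.

We also assume one of the following:

- (B1) for all $x\in H$ and $r>0$ there is $y_x\in\operatorname{dom}\varphi$ such that $F(z,y_x)+\varphi(y_x)+\frac1r\langle y_x-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside some bounded set;
- (B2) $C$ is bounded.

**Lemma 1** ([18]; see [10, Lemma 9]). *For $x\in H$ and $r>0$ there is a unique $u=J_rx\in C$ such that $F(u,y)+\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is firmly nonexpansive, and $\operatorname{Fix}(J_r)=MEP(F,\varphi)$.*

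If $u=J_rx$, the defining inequality shows that $u=J_1(u+(x-u)/r)$. Hence
$$\|u-J_1u\|\le\|x-u\|/r.\tag{6}$$

Let $T_i:C\to H$ be $k_i$-strict pseudo-contractions. Put $k=\max_ik_i$ and $B_i=I-T_i$. Expanding (1) gives
$$2\langle B_ix-B_iy,x-y\rangle\ge(1-k)\|B_ix-B_iy\|^2.\tag{7}$$
The mapping $kI+(1-k)T_i$ is therefore nonexpansive, and so $\Theta$ is closed and convex. **We always assume $\Theta\ne\emptyset$.**

**Lemma 2.** *Suppose $v_n\in C$, $v_n\rightharpoonup w$, $v_n-J_1v_n\to0$, and $B_iv_n\to0$ for every $i$. Then $w\in\Theta$.*

*Proof.* We have $w\in C$ and $\langle B_iv_n-B_iw,v_n-w\rangle\to0$. By (7), $B_iv_n\to B_iw$, so $B_iw=0$. The mapping $I-J_1$ also satisfies (7), so $J_1w=w$. ∎

**Lemma 3** (see [11, Chapter III]). *Let $\Gamma:H\to H$ be continuous, with $\langle\Gamma x-\Gamma y,x-y\rangle\ge\mu\|x-y\|^2$ for some $\mu>0$. For each $v\in H$ there is a unique $X(v)\in\Theta$ such that $\langle\Gamma X(v)-v,p-X(v)\rangle\ge0$ for all $p\in\Theta$. The mapping $X$ is $1/\mu$-Lipschitz.*

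**Lemma 4** ([21]). *If $a_n\ge0$, $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $a_{n+1}\le(1-\lambda_n)a_n+o(\lambda_n)$, then $a_n\to0$.*

**Lemma 5** (Eilenberg's inequality [8, 2.10.25]). *If $D\ge1$, $\Phi:\mathbb R^D\to\mathbb R^D$ is Lipschitz and $U$ is a ball, then the upper integral*
$$\int^*\mathcal H^1(U\cap\Phi^{-1}(e))\,d\mathcal H^{D-1}(e)$$
*is finite.*

**Lemma 6.** (i) ([3, Corollary 2.6.7]) *Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\phi^{-1}(0)\subset\psi^{-1}(0)$. Then $|\psi|^\nu\le c|\phi|$ for some $c,\nu>0$.*

(ii) ([4, Theorem 3.1]) *Let $\phi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ be semialgebraic and continuous on its closed domain. Let $0\in\partial\phi(z)$, where $\partial$ is the limiting subdifferential. There are $c>0$ and $\vartheta\in[\frac12,1)$ such that $|\phi(p)-\phi(z)|^\vartheta\le c\|\xi\|$ for all $p$ near $z$ and all $\xi\in\partial\phi(p)$.*

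## 3. Strong convergence theorems

Let $A$ be a bounded linear operator on $H$, let $\gamma>0$ and $f:H\to H$, and put $G=A-\gamma f$. We use three conditions.

- **(G1)** $f$ is continuous and $\sup_x\|f(x)\|/(1+\|x\|)<\infty$.
- **(G2)** $\liminf_{\|x\|\to\infty}\langle Gx,x\rangle/\|x\|^2>0$.
- **(G3)** There are a subspace $E$ of finite dimension $D$ and constants $\mu>0$, $\kappa\ge0$ such that
$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2-\kappa\|P_E(x-y)\|^2,\qquad x,y\in H.$$

In finite dimension, (G3) holds with $E=H$ for every Lipschitz $f$. We write $G_b=G-b$. When $G=\nabla g$, we also write $g_b=g-\langle b,\cdot\rangle$.

The parameters satisfy $\alpha_n>0$, $r_n>0$, $\beta_n\in[0,1)$, $\gamma_n\in[k,1)$, $\eta_i^{(n)}>0$ and $\sum_i\eta_i^{(n)}=1$. Put
$$\omega_n=\gamma_n-k+\beta_n(1-\gamma_n),\qquad
\theta_n=(1-\beta_n)\min\Big\{1,\ r_n^2,\ (1-\gamma_n)\,\omega_n\min_i\eta_i^{(n)}\Big\}.$$
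We assume:

- **(P)** $\theta_n>0$, $\ \sum\alpha_n=\infty$, and $\varepsilon_n:=\alpha_n/\theta_n\to0$.

Since $\theta_n\le1$, this implies $\alpha_n\to0$.

**Theorem 1.** *Assume (G1)–(G3) and (P), and put*
$$Z=\{b\in H:\mathcal H^1(S_b)>0\}.$$
*For $b,x_1\in H$, let $\{x_n\}$ and $\{u_n\}$ be generated by (5).*

(a) *The sequence $\{x_n\}$ is relatively compact in norm, its cluster set $\Lambda$ is a connected subset of $\Theta$, and $x_n-u_n\to0$.*

(b) *If $E=\{0\}$, both sequences converge strongly to the unique point of $S_b$.*

(c) *Suppose $G=\nabla g$. If $g_b(S_b)$ has empty interior in $\mathbb R$, then $\Lambda\subset S_b$. If $b\notin Z$, both sequences converge strongly to a point of $S_b$.*

(d) *The set $Z$, which depends only on $G$ and $\Theta$, is meagre in $H$. It is empty if $D=0$. If $D\ge1$, then for every $b_0\in H$ the set $\{e\in E:b_0+e\in Z\}$ has $\sigma$-finite $\mathcal H^{D-1}$ measure, and so is Lebesgue null in $E$.*

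*Proof.* Put
$$t_n=\sum_{j<n}\alpha_j,\qquad d_n=\operatorname{dist}(x_n,\Theta),\qquad
R_n=\max\{1,r_n^{-2}\}\|x_n-u_n\|^2+\sum_i\|B_iu_n\|^2.$$

**Step 1. An estimate for one iteration.** Fix $p\in\Theta$ and omit the index $n$. Put
$$\lambda=1-\gamma_n,\quad v=\sum_i\eta_iB_iu,\quad\Sigma=\sum_i\eta_i\|B_iu\|^2,\quad w=\beta x+(1-\beta)y.$$
Then $y=u-\lambda v$, $\|v\|^2\le\Sigma$ and $\lambda\le1-k$. Lemma 1 and (7) give
$$\|y-p\|^2\le\|x-p\|^2-\|x-u\|^2-\lambda(1-k)\Sigma+\lambda^2\|v\|^2\le\|x-p\|^2.$$
Consequently
$$\|w-p\|^2\le\|x-p\|^2-(1-\beta)\big[\|x-u\|^2+\lambda(1-k)\Sigma-\lambda^2\|v\|^2+\beta\|x-y\|^2\big].$$
Since $\lambda v=(x-y)-(x-u)$, we have
$$\tfrac\beta3\lambda^2\|v\|^2\le\beta\|x-y\|^2+\tfrac12\|x-u\|^2.$$
The bracket is therefore at least
$$\tfrac12\|x-u\|^2+\lambda\big(1-k-\lambda+\tfrac13\beta\lambda\big)\Sigma\ge\tfrac13\big(\|x-u\|^2+\lambda\omega\Sigma\big).$$
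Thus $\|w_n-p\|^2\le\|x_n-p\|^2-\frac13\theta_nR_n$. We also have $\|w_n-x_n\|\le\|y_n-x_n\|\le\sqrt{2R_n}$.

Now $x_{n+1}=w_n-\alpha_n\zeta_n$, where $\zeta_n=G_bx_n+A(y_n-x_n)$. Put $M=1+\|x_n\|+\|p\|$. By (G1), and because $\|y_n-p\|\le\|x_n-p\|$, we have $\|\zeta_n\|=O(M)$. Hence
$$\langle\zeta_n,w_n-p\rangle=\langle G_bx_n,x_n-p\rangle+O(M\sqrt{R_n}).$$
Expand $\|x_{n+1}-p\|^2$, apply Young's inequality to the term $\alpha_nM\sqrt{R_n}$, and use $\alpha_n\le\varepsilon_n$. This gives a constant $K_0$, independent of $n$ and $p$, with
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\langle G_bx_n,x_n-p\rangle-\tfrac16\theta_nR_n+K_0\alpha_n\varepsilon_nM^2.\tag{8}$$

**Step 2. Boundedness.** Fix $p\in\Theta$. By (G1) and (G2), there are $c,c'>0$ with $\langle G_bx,x-p\rangle\ge c\|x-p\|^2-c'$ for all $x$. For large $n$, (8) gives
$$\|x_{n+1}-p\|^2\le(1-c\alpha_n)\|x_n-p\|^2+(2c'+1)\alpha_n.$$
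So $\{x_n\}$ is bounded.

For each bounded subset of $\Theta$ there is now a constant $K\ge\sup_n\|G_bx_n\|$ such that, for all $p$ in that subset and all $n\le m$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\alpha_n\langle G_bx_n,x_n-p\rangle+K\alpha_n\varepsilon_n,\tag{9}$$
$$\|x_m-p\|^2+\tfrac16\sum_{j=n}^{m-1}\theta_jR_j\le\|x_n-p\|^2+K(t_m-t_n).\tag{10}$$

**Step 3. Compactness.** Take $K$ for the bounded set $P_\Theta(\overline{\operatorname{co}}\{x_n\})$. Call a sequence of indices $n_\ell\to\infty$ *regular* if $x_{n_\ell}$ converges weakly to some $w$ and $s=\lim\|x_{n_\ell}-w\|^2$ exists. Every sequence of indices tending to infinity has a regular subsequence. For a regular sequence,
$$\lim\|x_{n_\ell}-p\|^2=s+\|w-p\|^2\qquad(p\in H).$$
The minimum of this expression over $p\in\Theta$ is attained at $P_\Theta w$. We call it the *radius* of the sequence. Let $\sigma<\infty$ be the supremum of all radii. We show that $\sigma=0$.

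Fix $\tau>0$ and a regular sequence $m_\ell$ of radius greater than $\sigma-\tau^2$. Let $n_\ell$ be the largest index with $t_{m_\ell}-t_{n_\ell}\ge\tau$. Then $n_\ell\to\infty$ and $t_{m_\ell}-t_{n_\ell}\to\tau$. After passing to a subsequence, $n_\ell$ is regular. Let $p$ be the projection onto $\Theta$ of the weak limit of $x_{n_\ell}$. Then
$$\lim\|x_{n_\ell}-p\|^2\le\sigma,\qquad\lim\|x_{m_\ell}-p\|^2\ge\sigma-\tau^2.$$

Put $I_\ell=[n_\ell,m_\ell)$ and $\phi_j=\langle G_bx_j,x_j-p\rangle$. From (9) and (10),
$$2\sum_{j\in I_\ell}\alpha_j\phi_j\le\tau^2+o(1),\qquad
\sum_{j\in I_\ell}\alpha_jR_j\le\Big(\max_{j\in I_\ell}\varepsilon_j\Big)\sum_{j\in I_\ell}\theta_jR_j\to0.$$
Choose $L_\ell\to\infty$ with $L_\ell\sum_{I_\ell}\alpha_jR_j\to0$. Let $j_\ell$ minimize $\phi_j+L_\ell R_j$ over $I_\ell$. The minimum is at most the mean with weights $\alpha_j$, and this mean is at most $\tau/2+o(1)$. Since $\{\phi_j\}$ is bounded,
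$$R_{j_\ell}\to0,\qquad\limsup\phi_{j_\ell}\le\tau/2.$$

Pass to a subsequence for which $j_\ell$ is regular, with weak limit $w'$ and $s'=\lim\|x_{j_\ell}-w'\|^2$. By (6) and Lemma 2, applied to $u_{j_\ell}$, we have $w'\in\Theta$. Apply (10) from $j_\ell$ to $m_\ell$ with the point $w'$, and from $n_\ell$ to $j_\ell$ with the point $p$. This gives
$$\sigma-\tau^2\le s'+K\tau,\qquad s'+\|w'-p\|^2\le\sigma+K\tau.$$
In particular, $\|w'-p\|^2\le2K\tau+\tau^2$.

Because $E$ is finite-dimensional, $P_E(x_{j_\ell}-w')\to0$ in norm. Condition (G3) then yields
$$\liminf\langle G_bx_{j_\ell},x_{j_\ell}-w'\rangle\ge\mu s'.$$
Therefore
$$\frac\tau2\ge\mu s'-K\|w'-p\|\ge\mu(\sigma-\tau^2-K\tau)-K\sqrt{2K\tau+\tau^2}.$$
The constant $K$ does not depend on $\tau$. Letting $\tau\downarrow0$ gives $\sigma=0$.

Thus every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $\Theta$. In particular, $d_n\to0$. Firm nonexpansiveness gives $\|x_n-u_n\|\le d_n$. By (10) with $p=P_\Theta x_n$,
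$$\|x_{n+1}-x_n\|\le d_n+\sqrt{d_n^2+K\alpha_n}\to0.$$
A relatively compact sequence whose steps tend to zero has a connected cluster set. This proves (a).

**Step 4. The case $E=\{0\}$.** By Lemma 3, $S_b$ consists of one point $z$, and
$$\langle G_bx_n,x_n-z\rangle\ge\mu\|x_n-z\|^2+\langle G_bz,x_n-z\rangle\ge\mu\|x_n-z\|^2-\|G_bz\|\,d_n.$$
Now (9) and Lemma 4 prove (b).

**Step 5. A descent inequality.** Suppose $G=\nabla g$, and put $\rho=\kappa+1$. The operator $G+\rho I$ is strongly monotone with constant $1$. By Lemma 3,
$$\Psi(x)=\min_{p\in\Theta}\Big\{g_b(p)+\frac\rho2\|x-p\|^2\Big\}$$
is attained at a unique point $Qx$. The mapping $Q$ is Lipschitz, and $Qx$ is characterized by
$$\rho(x-Qx)\in G_bQx+N_\Theta(Qx).\tag{11}$$
Hence $\Psi$ is continuous, $\operatorname{Fix}(Q)=S_b$, and $\Psi=g_b$ on $S_b$.

Test (11), for $x=x_n$, at the point $P_\Theta x_j$, and use (G3). We obtain a constant $K_1$ such that, for all $n$ and $j$,
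$$\langle G_bx_j,x_j-Qx_n\rangle\ge\rho\langle x_n-Qx_n,x_j-Qx_n\rangle-\kappa\|x_j-Qx_n\|^2-K_1d_j.\tag{12}$$
Put $\Delta_n=\|x_n-Qx_n\|$. For $j=n$, the right side of (12) equals $\Delta_n^2-K_1d_n$. Also
$$\Psi(x_{n+1})\le g_b(Qx_n)+\frac\rho2\|x_{n+1}-Qx_n\|^2.$$
Applying (9) with $p=Qx_n$, we find a constant $K_2$ with
$$\Psi(x_{n+1})\le\Psi(x_n)-\alpha_n\Delta_n^2+K_2\alpha_n(d_n+\varepsilon_n).\tag{13}$$

**Step 6. Proof of (c).** We first show:
$$\text{if }\{\Psi(x_n)\}\text{ converges, then }\Lambda\subset S_b.\tag{14}$$
Suppose $x_{n_\ell}\to w\notin S_b$. By (a), $w\in\Theta$. Choose $\delta>0$ such that $\|x-Qx\|\ge\delta$ whenever $\|x-w\|\le2\delta$. Put $\tau=\delta^2/K$, and let $m_\ell$ be the first index with $t_{m_\ell}-t_{n_\ell}\ge\tau$. For large $\ell$, (10) gives $\|x_j-w\|\le2\delta$ for $n_\ell\le j<m_\ell$. Then (13) gives
$$\Psi(x_{m_\ell})\le\Psi(x_{n_\ell})-\delta^2\tau+o(1),$$
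which is impossible if $\{\Psi(x_n)\}$ converges. This proves (14).

Next, suppose $\liminf\Psi(x_n)<c<\limsup\Psi(x_n)$. There are infinitely many $n$ with $\Psi(x_n)\le c<\Psi(x_{n+1})$. Along these indices, (13) forces $\Delta_n\to0$ and $\Psi(x_n)\to c$. A cluster point $w$ of this subsequence satisfies $w\in S_b$ and $g_b(w)=c$. Thus, if $g_b(S_b)$ has empty interior, $\{\Psi(x_n)\}$ converges, and (14) applies.

Finally, let $\mathcal H^1(S_b)=0$. The function $g_b$ is Lipschitz on bounded sets, so $g_b(S_b)$ is Lebesgue null. Hence $\Lambda\subset S_b$. A connected set containing two points has positive $\mathcal H^1$ measure, so $\Lambda$ is a single point. This proves (c).

**Step 7. Proof of (d).** For $D=0$, every $S_b$ is a singleton. Let $D\ge1$, and let $X$ be the Lipschitz mapping of Lemma 3 for $\Gamma=G+\kappa P_E$. Then
$$x\in S_b\iff x=X(b+\kappa P_Ex).\tag{15}$$
Fix $b_0$ and define a Lipschitz mapping $\Phi:E\to E$ by
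$$\Phi(\xi)=\xi-\kappa P_EX(b_0+\xi).$$
If $e\in E$ and $x\in S_{b_0+e}$, then $\xi=e+\kappa P_Ex$ satisfies $x=X(b_0+\xi)$ and $\Phi(\xi)=e$. So
$$S_{b_0+e}\subset X\big(b_0+\Phi^{-1}(e)\big).$$
Let $U_j$ be the closed ball of radius $j$ about $0$. If $b_0+e\in Z$, it follows that $\mathcal H^1(U_j\cap\Phi^{-1}(e))>1/j$ for some $j$. By Lemma 5, for each $j$ the set of such $e$ has finite $\mathcal H^{D-1}$ measure.

It remains to prove that $Z$ is meagre. Let $Z_j$ be the set of $b$ for which $S_b\cap U_j$ has no countable open cover whose diameters sum to less than $1/j$. Then $Z=\bigcup_jZ_j$.

If $b_m\to b$ and $z_m\in S_{b_m}\cap U_j$, then (15) shows that a subsequence of $z_m$ converges strongly to a point of $S_b\cap U_j$. An open cover of $S_b\cap U_j$ therefore covers $S_{b'}\cap U_j$ for all $b'$ near $b$. Hence $Z_j$ is closed. Its slices parallel to $E$ are null, so it has empty interior. ∎

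The first corollary recovers the theorem of [10], with the correction explained in Remark (1) below.

**Corollary 1.** *Let $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, let $f$ be an $\alpha$-contraction, and let $0<\gamma<\bar\gamma/\alpha$. Suppose $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose also that $\beta_n$, $1-\beta_n$, $1-\gamma_n$, $r_n$ and all $\eta_i^{(n)}$ have positive lower limits. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique solution of (4).*

*Proof.* Conditions (G1)–(G3) hold with $E=\{0\}$ and $\mu=\bar\gamma-\gamma\alpha$. Since $\omega_n\ge\beta_n(1-k)$, we have $\liminf\theta_n>0$. Theorem 1(b) applies. ∎

**Corollary 2.** *Let $A$ be self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ and $\bar\gamma>0$. Let $f=f_0+f_1$ be a gradient, where $f_0$ is $\alpha$-Lipschitz and $\gamma\alpha<\bar\gamma$. Let $f_1$ be continuous, have bounded range, and satisfy*
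$$\langle f_1(x)-f_1(y),x-y\rangle\le\|W(x-y)\|^2$$
*for some compact linear operator $W$ from $H$ into a Hilbert space. Under (P), for every $x_1$ and every $b$ outside the set $Z$ of Theorem 1, the iterates converge strongly to a critical point of (3). If $f_0=0$, this holds for every $\gamma>0$.*

*Proof.* Conditions (G1) and (G2) are immediate. Put $\mu=(\bar\gamma-\gamma\alpha)/2$. Choose a finite-dimensional $E$ with $2\gamma\|W(I-P_E)\|^2\le\mu$. Then
$$\gamma\|Wv\|^2\le\mu\|v\|^2+2\gamma\|W\|^2\|P_Ev\|^2,$$
which gives (G3). Apply Theorem 1(c). ∎

For example, let $H=H_0^1(U)$ for a bounded open set $U\subset\mathbb R^m$. Let $f$ be the gradient of $x\mapsto\int_U\phi(x(t))\,dt$, where $\phi'$ is bounded and Lipschitz. Corollary 2 applies with $f_0=0$ and with $W$ a multiple of the embedding into $L^2(U)$.

To treat a prescribed $b$, we use two further hypotheses.

- **(E)** For every bounded subset of $C$ there are $c>0$ and $\nu\ge2$ such that, on this subset,
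$$\operatorname{dist}(u,\Theta)^\nu\le c\Big(\|u-J_1u\|+\sum_i\|u-T_iu\|\Big).$$
- **(L)** For every $z\in S_b$ there are $c>0$ and $\vartheta\in[\frac12,1)$ such that $|g_b(p)-g_b(z)|^\vartheta\le c\|\xi\|$ for all $p\in\Theta$ near $z$ and all $\xi\in G_bp+N_\Theta(p)$.

**Theorem 2.** *Assume (G1)–(G3), $G=\nabla g$, (E) and (L). Suppose $\inf\theta_n>0$ and $c_1/n\le\alpha_n\le c_2/n$ for some $c_1,c_2>0$. Then, for every $x_1$, the sequences $\{x_n\}$ and $\{u_n\}$ converge strongly to a point of $S_b$.*

*Proof.* Condition (P) holds, so the preceding proof is available. Constants below do not depend on the indices.

We first estimate $d_n$. From (E), (6) and $d_n\le\|x_n-u_n\|+\operatorname{dist}(u_n,\Theta)$, we get $d_n^\nu=O(\sqrt{R_n})$. Thus (10), with $p=P_\Theta x_n$, gives constants $c,K_3>0$ such that
$$d_{n+1}^2\le d_n^2-c\,d_n^{2\nu}+K_3/n.$$
The function $t-ct^\nu$ increases on some interval $[0,t_*]$. Take $n_0$ so large that $d_{n_0}^2\le t_*$ and that $L=t_*n_0^{1/\nu}$ satisfies $cL^\nu\ge K_3+L$. If $n\ge n_0$ and $d_n^2\le Ln^{-1/\nu}$, then
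$$d_{n+1}^2\le Ln^{-1/\nu}-L/n\le L(n+1)^{-1/\nu}.$$
By induction, with $e_n=n^{-1/(2\nu)}$,
$$d_n+\varepsilon_n=O(e_n),\qquad\sum_{j\ge n}\alpha_je_j=O(e_n).$$

The errors in (13) are now summable, so $\Psi(x_n)$ converges to some $\Psi_*$. By (14), $\Lambda\subset S_b$. It follows that $\Delta_n\to0$ and that $g_b=\Psi_*$ on $\Lambda$. Put
$$v_n=(\Delta_n^2+e_n)^{1/2},\qquad V_n=\Psi(x_n)-\Psi_*+K_4\sum_{j\ge n}\alpha_je_j.$$
For $K_4$ large enough, (13) gives $V_n-V_{n+1}\ge\alpha_nv_n^2$. Thus $V_n$ decreases strictly to zero.

Cover the compact set $\Lambda$ by finitely many neighbourhoods from (L), and let $\vartheta$ be the largest of their exponents. For large $n$, the point $Qx_n$ lies in one of them. Then (11) gives $|g_b(Qx_n)-\Psi_*|^\vartheta=O(\Delta_n)$. Since
$$V_n\le|g_b(Qx_n)-\Psi_*|+\tfrac\rho2\Delta_n^2+O(e_n)$$
and $\vartheta\ge\frac12$, we obtain $V_n^\vartheta=O(v_n)$. By concavity,
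$$V_n^{1-\vartheta}-V_{n+1}^{1-\vartheta}\ge(1-\vartheta)V_n^{-\vartheta}\alpha_nv_n^2\ge c'\alpha_nv_n$$
for some $c'>0$ and all large $n$. Therefore $\sum\alpha_nv_n<\infty$.

Let $n_\ell$ minimize $v_n$ over $2^\ell\le n<2^{\ell+1}$. The sum of the $\alpha_n$ over this block lies between $c_1/2$ and $c_2$. Hence $\sum_\ell v_{n_\ell}<\infty$.

Put $p=Qx_{n_\ell}$. For $j\ge n_\ell$, inequalities (9) and (12), together with $e_j\le e_{n_\ell}$, give
$$\|x_{j+1}-p\|^2\le(1+K_5\alpha_j)\|x_j-p\|^2+K_5\alpha_jv_{n_\ell}^2.$$
We have $\|x_{n_\ell}-p\|\le v_{n_\ell}$ and $t_{n_{\ell+1}}-t_{n_\ell}\le2c_2$. Iterating the last inequality gives
$$\max_{n_\ell\le j\le n_{\ell+1}}\|x_j-x_{n_\ell}\|=O(v_{n_\ell}).$$
The right side is summable, so $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Lambda\subset S_b$, and $x_n-u_n\to0$. ∎

**Corollary 3.** *Let $H$ be finite-dimensional, and let $C,F,\varphi,T_1,\dots,T_N$ and $g$ be semialgebraic. Assume (G1)–(G3), $G=\nabla g$, $\inf\theta_n>0$ and $c_1/n\le\alpha_n\le c_2/n$ with $c_1,c_2>0$. Then the iterates converge to a point of $S_b$ for every $b$ and every $x_1$.*

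*Proof.* By the Tarski–Seidenberg theorem, $J_1$ and $\Theta$ are semialgebraic. Lemma 6(i) gives (E), after enlarging the exponent if necessary. Lemma 6(ii), applied to the sum of $g_b$ and the indicator function of $\Theta$, gives (L). ∎

In the two examples below, $C=H$, $F=0$, $\varphi=0$, $A=I$, $\gamma=r_n=1$ and $\beta_n=\gamma_n=\frac12$. We prescribe $G$ and take $f=I-G$.

**Example 1.** *Let $\alpha_n=n^{-a}$ with $0<a<1$. There are semialgebraic data in $\mathbb R^3$ and weights satisfying all the other hypotheses of Corollary 3 such that $\{x_n\}$ diverges for every $x_1$ and every $b\in\{0\}\times(9,10)^2$.*

Choose an odd integer $m$ with $a(1+1/m)<1$. Write $x=(s,v_1,v_2)$, and put
$$\psi(t)=\tfrac1m\big(P_{[-1,1]}t\big)^m,\qquad\chi(t)=\frac t{\sqrt{1+t^2}}.$$
For $i=1,2$, let $T_i$ replace $v_i$ by $v_i-\psi(v_i)$ and leave the other coordinates unchanged. These mappings are nonexpansive, and $\Theta$ is the $s$-axis. Define
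$$g(x)=\tfrac12(|s|-1)_+^2+\tfrac12(v_1^2+v_2^2)+\chi(s)\big(\chi(v_1)-\chi(v_2)\big),$$
$$\eta_1^{(n)}=\tfrac12+\tfrac14\sin\log n,\qquad\eta_2^{(n)}=1-\eta_1^{(n)}.$$
The mapping $f=I-\nabla g$ is bounded and Lipschitz, so (G1)–(G3) hold. Also $\inf\theta_n>0$.

Suppose that $x_n$ converges. By Theorem 1(a), its limit has the form $(s_*,0,0)$. With $w_{i,n}=\frac12(\frac12-\alpha_n)\eta_i^{(n)}$, the scheme gives
$$v_{i,n+1}=v_{i,n}-w_{i,n}\psi(v_{i,n})+\alpha_n(q_i+o(1)).$$
Here $b=(0,b_1,b_2)$, and both $q_1=b_1-\chi(s_*)$ and $q_2=b_2+\chi(s_*)$ lie in $(8,11)$.

For large $n$, put $\bar v_{i,n}=(mq_i\alpha_n/w_{i,n})^{1/m}$. Then
$$w_{i,n}\psi(\bar v_{i,n})=q_i\alpha_n,\qquad\bar v_{i,n+1}-\bar v_{i,n}=O(\bar v_{i,n}/n)=o(\alpha_n).$$
Fix $\delta\in(0,1)$. The mapping $t\mapsto t-w_{i,n}\psi(t)$ is nondecreasing, so for large $n$,
$$v_{i,n+1}\le\max\{v_{i,n},(1+\delta)\bar v_{i,n}\}-\delta\alpha_n,$$
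$$v_{i,n+1}\ge\min\{v_{i,n},(1-\delta)\bar v_{i,n}\}+\delta\alpha_n.$$
Since $\sum\alpha_n=\infty$, the sequence $v_{i,n}$ eventually enters and stays in $[(1-\delta)\bar v_{i,n},(1+\delta)\bar v_{i,n}]$. Hence $v_{i,n}/\bar v_{i,n}\to1$.

Suppose $s_*\le0$. When $\eta_1^{(n)}\ge\frac23$, we have $q_1/\eta_1^{(n)}<17$ and $q_2/\eta_2^{(n)}>24$. For all large $n$ of this kind, $s_n<1$, and therefore
$$s_{n+1}-s_n\ge\alpha_n\chi'(s_n)\big(\chi(v_{2,n})-\chi(v_{1,n})\big)\ge c\,\alpha_n^{1+1/m}$$
with a fixed $c>0$. The condition $\eta_1^{(n)}\ge\frac23$ holds throughout $[M,2M]$ for arbitrarily large $M$. Over such an interval, $s_n$ increases by at least a fixed multiple of $M^{1-a(1+1/m)}$, which tends to infinity. This is a contradiction.

If $s_*\ge0$, the intervals on which $\eta_2^{(n)}\ge\frac23$ give the same contradiction with the opposite sign.

Thus the dimension $D-1$ in Theorem 1 is attained for $D=3$, by vectors $b$ for which convergence actually fails. Moreover, among the sequences $\alpha_n=n^{-a}$ with $0<a\le1$, Corollary 3 holds exactly for $a=1$.

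**Example 2.** *The gradient assumption cannot be omitted.* Let $H=\mathbb R^2$, $N=1$ and $T_1=I$. Let $U$ be the rotation through a right angle, let $P$ be the projection onto the unit disc, and put $G=I-2P+U$. This operator is $2$-Lipschitz and satisfies (G1)–(G3). The scheme becomes $x_{n+1}=x_n-\alpha_n(Gx_n-b)$.

Take $\|b\|<1$ and weights $\alpha_n<\frac12$ satisfying (P). If $x_n\to z$, then $Gz=b$. Since $\langle Gz,Uz\rangle=\|z\|^2$, we get $\|z\|<1$. Near $z$ we then have $G=U-I$, so
$$\|x_{n+1}-z\|^2=\big((1+\alpha_n)^2+\alpha_n^2\big)\|x_n-z\|^2$$
for large $n$. This forces $x_n=z$ eventually. Each step is injective and fixes $z$, so $x_1=z=(U-I)^{-1}b$. For every $b$ in the open unit disc, all other starting points give divergent sequences.

**Remark.**

(1) As printed, Theorem 1 of [10] allows $\eta_i^{(n)}\to0$ and $\gamma_n\to1$, and some further restriction is needed. On $\mathbb R$, take $F=\varphi=0$, $T_1=I$, $T_2=0$, $f\equiv1$, $A=I$, $\gamma=1$, $b=0$ and $\eta_2^{(n)}=2^{-n}$. Then $x_{n+1}=\alpha_n+(1-\alpha_n)x_n+O(2^{-n})$, so $x_n\to1$, whereas $\Theta=\{0\}$. Corollary 1 adds the missing lower bounds.

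(2) We claim no novelty for the removal of the difference conditions in Corollary 1; compare [14, 5]. The term $r_n^2$ in (P) corresponds to the threshold found in [20]. The improvement lies in the passage from $E=\{0\}$ to an arbitrary finite-dimensional $E$.

(3) A prescribed $b_0$ may belong to $Z$. If $D\ge1$ and $G$ is a gradient, one can choose $e$ once, uniformly from an arbitrarily small ball of $E$. With probability one, (5) with $b=b_0+e$ then converges strongly for all starting points and all parameters satisfying (P). Each limit $z$ satisfies $\operatorname{dist}(b_0,Gz+N_\Theta(z))\le\|e\|$.

(4) In the nonconvex case the limit is a critical point of (3). It may depend on $x_1$ and on the parameters, and it need not be a minimizer.
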